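\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\bf Proof:~~}}{\hspace*{\fill}$\Box$\medskip}

\newcommand{\ROG}{\mathit{ROG}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{An Improved Analysis of the Random Order Greedy Algorithm\\ for Vertex Cover Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dobzinski and Mor proved that in combinatorial auctions with vertex cover valuations, allocating the items greedily in a random order gives an expected approximation ratio of $\frac74$. We improve the ratio to $\frac{36}{23}\approx1.565$, which is better than $\frac e{e-1}\approx1.582$. The bound holds for every tie-breaking rule that does not look at the order of future items, and for some such rule the ratio is at least $\frac{23}{15}\approx1.533$. When the optimal welfare per item tends to infinity, we show that the worst-case ratio tends to exactly $\frac32$, however ties are broken.
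\end{abstract}

\section{Introduction}

A combinatorial auction divides a set $M$ of $m$ items among $n$ bidders. Bidder $i$ has a monotone valuation $v_i:2^M\to\mathbb R$ with $v_i(\emptyset)=0$, and we look for disjoint bundles $S_1,\ldots,S_n$ of maximum welfare $\sum_iv_i(S_i)$. The greedy algorithm of Lehmann, Lehmann, and Nisan \cite{LLN01} scans the items and hands each one to a bidder whose value increases the most. For submodular valuations it is a $2$ approximation in any order. The best ratio that polynomially many value queries can give for this class is $\frac e{e-1}$ \cite{V08,MSV08}.

Scanning the items in a uniformly random order is known to help. For submodular valuations, Korula, Mirrokni, and Zadimoghaddam \cite{KMZ18} showed that the algorithm then obtains a $0.5052$ fraction of the optimal welfare, and Buchbinder, Feldman, Filmus, and Garg \cite{BFFG19} raised the fraction to $0.5096$. For second-order supermodular valuations, which include coverage functions, Bei, Tang, and Wu \cite{BTW26} recently obtained $0.5119$.

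The work closest to ours is that of Dobzinski and Mor \cite{DM15} on \emph{vertex cover valuations}. Here every bidder has a graph on the items, and values a bundle by the number of edges that it touches. They placed the ratio of the random greedy algorithm between $\frac{240}{177}\approx1.356$ and $\frac74$, and we know of no later improvement to either bound. They also asked whether there are interesting classes on which the algorithm does better than $\frac e{e-1}$. We show that vertex cover valuations are such a class.

Call a tie-breaking rule \emph{online} if it does not look at the order of the items that are still to come. Examples are a fixed priority among the bidders, a random choice, and an adversary who knows all the graphs and the entire past.

\vspace{0.1in}\noindent\textbf{Theorem: } For vertex cover valuations and any online tie-breaking rule, the expected welfare of the random greedy algorithm is at least $\frac{23}{36}$ of the optimum.

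\vspace{0.1in}\noindent Thus the guaranteed fraction grows from $\frac47\approx0.571$ to $\frac{23}{36}\approx0.639$. Not much room is left, since we show that the theorem fails for every constant above $\frac{15}{23}\approx0.652$. For rules that may inspect the future order, our proof gives the smaller fraction $\frac{16}{27}\approx0.593$.

For instances whose optimal welfare $\OPT$ is much larger than $m$ we find the exact answer. Under any tie-breaking rule the expected welfare is at least $\frac23\OPT-\frac13\sqrt{m\cdot\OPT}$, and under no rule can the constant $\frac23$ be increased.

We use two ideas of \cite{DM15}. The number of neighbors that follow an item is uniformly distributed, and an edge that lowers the marginal value of an item has already contributed to the welfare. We organize the second idea as payments between items, in the spirit of gain-sharing proofs for online matching \cite{DJK13}. There are two new ingredients. First, the payment along an edge is a \emph{convex} function of the probability that the edge is covered early. This lets us ignore all but two of the bidders who compete with an item's optimal owner. Second, an arriving item lowers the marginal values of only one bidder. So the marginal values of two bidders cannot fall together, and the analysis gains whenever they differ.

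The exact worst-case ratio over online rules, which lies between $\frac{23}{15}$ and $\frac{36}{23}$, remains open. It would also be interesting to handle graphs with edge weights, to which our proof does not apply.

\section{Preliminaries}

\begin{definition}[vertex cover functions]
The \emph{vertex cover function} of a simple graph $G$ on $M$ maps $S\subseteq M$ to the number of edges of $G$ with an endpoint in $S$.
\end{definition}

Throughout, $v_i$ is the vertex cover function of a graph $G_i$. The algorithm is the following.

\subsubsection*{$\ROG(v_1,\ldots,v_n,M)$}
\begin{enumerate}
\item Start with empty bundles $S_1,\ldots,S_n$, and draw a uniformly random order $\sigma$ of $M$.
\item For $j=\sigma(1),\ldots,\sigma(m)$, add $j$ to the bundle of a bidder $i$ who maximizes $v_i(S_i\cup\{j\})-v_i(S_i)$.
\end{enumerate}

A tie-breaking rule is \emph{online} if its choice for $\sigma(t)$ depends only on the instance, on $\sigma(1),\ldots,\sigma(t)$, and on random bits that are independent of $\sigma$. We write $\ROG$ for the welfare of the output and $y^+$ for $\max\{y,0\}$. Fix an optimal allocation $(\OPT_1,\ldots,\OPT_n)$ of all the items. The bidder $O(j)$ who receives $j$ in it is the \emph{owner} of $j$, and the other bidders are \emph{competitors}.

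We may generate $\sigma$ by giving the items independent uniform arrival times in $[0,1]$. When an item $j$ is under discussion, $1-x$ denotes its arrival time. Given $x$, every other item follows $j$ independently with probability $x$. Unconditionally, the number of items that follow $j$ in a fixed set of $c$ other items is uniform on $\{0,\ldots,c\}$.

\section{The Approximation Ratio for Vertex Cover Valuations}

\subsection{Two Lower Bounds}

\begin{claim}\label{LOWER}
For every $\eta>0$:
\begin{enumerate}
\item There are instances with arbitrarily large $\OPT/m$ on which $E[\ROG]\le(\frac23+\eta)\OPT$ under every tie-breaking rule.
\item There are an instance and an online tie-breaking rule for which $E[\ROG]\le(\frac{15}{23}+\eta)\OPT$.
\end{enumerate}
\end{claim}
\begin{proof}
Fix a small rational $\epsilon>0$ and let $N\to\infty$ through values for which the sizes below are integers. In both instances $\sum_j\max_iv_i(\{j\})=O(N^2)$. Hence the items that arrive after time $1-\epsilon$ contribute $O(\epsilon N^2)$ in expectation, and we follow the algorithm only until that time. We will use $O(N)$ counts, each of which is a sum of $O(N)$ independent indicators given the arrival time $t$ of the item concerned. By Hoeffding's inequality, with probability $1-o(1)$ they are all within $o(N)$ of their means. We assume this and omit the $o(N)$ terms.

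\emph{The first instance.} The items form sets $X,Y$ of size $N$ and $Z,W$ of size $(1+\epsilon)N$.
\begin{itemize}
\item Each $y\in Y$ has a private bidder, whose graph is the star with center $y$ and leaves $X$.
\item $G_1$ is complete bipartite between $Y$ and $Z$, and $G_2$ is complete bipartite between $Z$ and $W$.
\end{itemize}
Giving $Y$ to the private bidders, $Z$ to bidder $1$ and $W$ to bidder $2$ shows that $\OPT\ge3N^2$.

By induction on time, the algorithm gives $Y$ to bidder $1$ and $Z$ to bidder $2$. Indeed, an item of $Y$ has marginal value $(1+\epsilon)N$ for bidder $1$ and at most $N$ for its private bidder. An item of $Z$ has marginal value $(1-t)N$ for bidder $1$ and at least $(1+\epsilon)(1-t)N$ for bidder $2$. So the private bidders gain at most $|X|$ in total, and $E[\ROG]\le(2+O(\epsilon)+o(1))N^2$.

\emph{The second instance.} The items are a special item $u$, sets $Y_1,Y_2$ of size $N$, the pairs $q\in Y_1\times Y_2$, and sets $Z,Z',W$ of sizes $(\frac58+\epsilon)N$, $\frac12N$ and $(1+\epsilon)N$.
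\begin{itemize}
\item Each pair $q$ has a private bidder, whose only edge is $\{u,q\}$.
\item For $i=1,2$, the graph $G_i$ joins every pair $(y_1,y_2)$ to $y_i$.
\item $G_3$ is complete bipartite between $Y_2$ and $Z\cup Z'$, and $G_4$ is complete bipartite between $Y_1\cup Z$ and $W$.
\end{itemize}
Give the pairs to their private bidders, and give $Y_1$, $Y_2$, $Z\cup Z'$, $W$ to bidders $1,2,3,4$. This covers all edges, so $\OPT\ge(3+\frac98+\frac{13}8)N^2=\frac{23}4N^2$.

For a pair $(y_1,y_2)$, the rule prefers bidder $1$ if $y_1$ has not arrived, and bidder $2$ otherwise. We show by induction that every pair goes to its preferred bidder, that $Y_1\cup Z$ goes to bidder $4$, and that $Y_2$ goes to bidder $3$. A pair has marginal value $1$, the largest possible, for both bidders $1$ and $2$. An item of $Y_1\cup Z$ has marginal value $(1-t)N$ for its owner and at least $(1+\epsilon)(1-t)N$ for bidder $4$. An item of $Y_2$ has marginal value $(1-\frac{t^2}2)N$ for bidder $2$ and at least $(\frac98-\frac t2+\epsilon)N$ for bidder $3$, and the latter is larger by $(\frac12(t-\frac12)^2+\epsilon)N$. So the private bidders gain at most $1$, bidders $1$ and $2$ together gain at most $N^2$, and $E[\ROG]\le(\frac{15}4+O(\epsilon)+o(1))N^2$.
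\end{proof}

\subsection{A Warm Up: Large Welfare per Item}

We first describe the payments and use them with a linear price. This already matches the first lower bound.

For an edge $\{j,j'\}$ of $G_i$, let $p_i(j,j')\le\frac12$ be the probability that $j$ precedes $j'$ and is given to bidder $i$. Fix an item $j$, and refer to its owner by the index $0$. Let $N_0$ be the set of all neighbors of $j$ in the owner's graph, and let $a=a(j)=|N_0|$. For a competitor $i$, let $N_i$ be the set of neighbors of $j$ in $G_i$ that belong to $\OPT_i$. Given a \emph{price function} $\pi:[0,\frac12]\to[0,1]$, define the income and the expense of $j$ by
\begin{align*}
\In(j)&=\sum_{j'\in N_0}\pi(p_0(j',j))+\sum_{i\ne0}\sum_{j'\in N_i}p_i(j',j),\\
\Out(j)&=\sum_{j'\in N_0}p_0(j,j')+\sum_{i\ne0}\sum_{j'\in N_i}\pi(p_i(j,j')).
\end{align*}

\begin{claim}\label{COUNT}
For every $\beta\ge2$ we have $\sum_j\big(\beta a(j)+\Out(j)-\In(j)\big)\ge\beta\cdot\OPT$.
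\end{claim}
\begin{proof}
Consider an edge of $G_i$. If it has no endpoint in $\OPT_i$, it does not appear in the sum. If it has one, its payments cancel and it contributes $\beta$. If it has two, it contributes at least $2\beta-2\ge\beta$.
\end{proof}

Let $g=g(j)$ be the increase in welfare when $j$ is allocated, so that $\ROG=\sum_jg(j)$. For the owner and for each competitor, let $c_i=|N_i|$. Let $U_i$ count the items of $N_i$ that follow $j$, let $b_i$ count those that were given to $i$ before $j$, and let $r_i=c_i-b_i$. We write $V=U_0$. From the definitions,
\begin{equation}\label{basic}
g\ge r_i\ge U_i,\qquad\sum_{j'\in N_i}p_i(j',j)=E[b_i],\qquad\sum_{j'\in N_i}p_i(j,j')=E\big[U_i\cdot\one[j\text{ goes to }i]\big].
\end{equation}
These relations also hold if $N_i$ is replaced by a fixed subset. We number the competitors so that $c_1\ge c_2\ge\cdots$, adding empty sets if there are fewer than two.

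\begin{theorem}\label{LARGE}
For vertex cover functions and any tie-breaking rule, $E[\ROG]\ge\frac23\OPT-\frac13\sqrt{m\cdot\OPT}$.
\end{theorem}
\begin{proof}
Take $\pi(p)=2p$. Fix $j$ and let $\theta=\max\{\frac a2,c_1\}$. We have $g+b_1\ge c_1$ and $E[g]\ge E[V]=\frac a2$, so
\[
3E[g]+\In(j)\ge2E[g+b_0]+E[g+b_1]\ge2a+\theta.
\]
Let $Z_i=U_i-xc_i$. Then $E[Z_i^2]=c_iE[x(1-x)]=c_i/6$. Since $j$ goes to a single bidder,
\[
\Out(j)\le E[\max\{V,2U_1,2U_2,\ldots\}]\le E\Big[2x\theta+\Big(Z_0^2+4\sum_{i\ne0}Z_i^2\Big)^{1/2}\Big]\le\theta+\sqrt{w(j)/6},
\]
where $w(j)=a+4\sum_{i\ne0}c_i$. Only edges covered by the optimal allocation contribute to $\sum_jw(j)$, and each contributes at most $5$. Summing over $j$, Claim \ref{COUNT} and the Cauchy--Schwarz inequality give $3E[\ROG]\ge2\OPT-\sqrt{5m\cdot\OPT/6}$.
\end{proof}

The error term appears because $j$ may go to whichever competitor happens to have the most neighbors after $j$. This matters when there are many competitors of small degree. But then most of them receive $j$ only rarely, so we will make rarely covered edges free.

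\subsection{The Main Result}

\begin{theorem}\label{MAIN}
For vertex cover functions and any online tie-breaking rule, $E[\ROG]\ge\frac{23}{36}\OPT$.
\end{theorem}
\begin{proof}
From now on $\ell=\frac{12}5$ and $\pi(p)=\ell\,(p-\frac1{12})^+$, so that $\pi(\frac12)=1$.

Fix an item $j$. For every competitor $i$, delete from $N_i$ the items $j'$ with $p_i(j,j')\le\frac1{12}$. They contribute nothing to $\Out(j)$ and a nonnegative amount to $\In(j)$. The quantities $c_i,U_i,b_i,r_i$ and the numbering of the competitors now refer to the reduced sets, while $\In(j)$ and $\Out(j)$ keep their values. Let $c=c_1$. Let $K=2$ if $c_1=c_2\ge1$, and $K=1$ otherwise.

We bound the expense and the income of $j$ in terms of $a$, $c$ and $K$ alone. In the \emph{binomial model}, $x$ is uniform in $[0,1]$, and given $x$ the variables $V\sim\mathrm{Bin}(a,x)$ and $U_i\sim\mathrm{Bin}(c_i,x)$, $i\ge1$, are independent. In this model let $U=\max\{U_1,\ldots,U_K\}$ and
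\[
P_K(a,c)=E[\max\{V,\ell U\}]-c-\frac{Kc}5.
\]
The first claim says that the remaining competitors cost nothing.

\begin{claim}\label{EXPENSE}
$\Out(j)\le c+P_K(a,c)$.
\end{claim}

For the income, let $s(h)=\sum_{z=1}^h\min\{1,\frac z5\}$, and note that $s(h)\ge h-2$. When $a\ge c$ we write $d=a-c$ and $T=d(d+1)/2$. Define
\begin{align*}
L_1(a,c)&=\begin{cases}
\frac16&\text{if }a=c\in\{1,2\},\\[2pt]
\frac1{c+1}+\frac{s(a)}{a+c+1}&\text{if }a<c,\\[2pt]
\frac T{a+1}+\frac{s(c)}{a+c+1}&\text{otherwise,}
\end{cases}&
L_2(a,c)&=\begin{cases}
\frac{17}{60}&\text{if }a=c=1,\\[2pt]
\frac{T+c(c+1)/10}{a+1}&\text{if }a>c,\\[2pt]
c-\frac56a&\text{otherwise.}
\end{cases}
\end{align*}

\begin{claim}\label{INCOME}
If the tie-breaking rule is online, then $\frac{18}5E[g]+\In(j)\ge\frac{23}{10}a+c+L_K(a,c)$.
\end{claim}

The last claim concerns only binomial variables.

\begin{claim}\label{COMPARE}
$P_1(a,c)\le L_1(a,c)$ for all $a,c\ge0$, and $P_2(a,c)\le L_2(a,c)$ for all $a\ge0$ and $c\ge1$.
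\end{claim}

The three claims are proved below. Together they give, for every item $j$,
\begin{equation}\label{item}
\tfrac{18}5E[g(j)]\ge\tfrac{23}{10}a(j)+\Out(j)-\In(j).
\end{equation}
Summing over $j$ and applying Claim \ref{COUNT}, we get $\frac{18}5E[\ROG]\ge\frac{23}{10}\OPT$.
\end{proof}

\subsubsection*{Proof of Claim \ref{EXPENSE}}

On the reduced sets the price is $\ell p-\frac15$. So by \eqref{basic},
\[
\Out(j)\le E[\max\{V,\ell U_1,\ell U_2,\ldots\}]-\frac15\sum_{i\ge1}c_i.
\]
The sets $N_i$ may overlap. However, Harris's inequality \cite{H60} states that for decreasing events in a product space, the probability of the intersection is at least the product of the probabilities. Apply it, given $x$, to the events $V\le y$, $\ell U_1\le y$, $\ell U_2\le y$, and so on. It shows that passing to the binomial model can only increase the expected maximum. It therefore suffices to prove, in that model, that $E[(U_i-U)^+]\le c_i/12$ for every $i>K$ with $c_i\ge1$. We use the \emph{reflection} that replaces $x$ by $1-x$ and exchanges successes with failures. It preserves the distribution.

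If $K=1$ then $c\ge c_i+1$, and we may decrease $c$ to $c_i+1$. Let $D=U_i-U_1$. By reflection, $D$ and $-1-D$ have the same distribution, so
\[
E[D^+]\le\tfrac12E\big[D(D+1)\one[D\ge0]\big]=\tfrac14E[D(D+1)]=\frac{c_i}{12}.
\]
The last step uses $E[(D+\frac12)^2]=\frac{2c_i+1}6+E[(\frac12-x)^2]=\frac{c_i}3+\frac14$.

If $K=2$ we may decrease $c$ to $c_i$. By reflection, the expected maximum of two or three of $U_1,U_2,U_i$ is $c_i/2$ plus half of their expected range. The range of three numbers is half the sum of their pairwise distances. Hence
\[
E[(U_i-U)^+]=\tfrac14E[|U_1-U_2|]\le\tfrac14E[(U_1-U_2)^2]=\frac{c_i}{12}.
\]

\subsubsection*{Proof of Claim \ref{INCOME}}

Let $S=\frac{18}5E[g]+\In(j)-\frac{23}{10}a-c$ and $r=\max\{r_0,\ldots,r_K\}\le g$. We must show that $S\ge L_K(a,c)$. For every $\lambda\in[0,\ell]$ we have $\pi(p)\ge\lambda(p-\frac1{12})$, and thus
\begin{equation}\label{lambda}
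S\ge E\Big[\tfrac{18}5r+\lambda b_0+\sum_{i=1}^Kb_i\Big]-\Big(\frac{23}{10}+\frac\lambda{12}\Big)a-c.
\end{equation}
Since $E[V]=a/2$, for $\lambda=\ell$ this reads
\begin{equation}\label{slack}
S\ge E\Big[(r-r_1)+\ell(r-r_0)+\tfrac15(r-V)+(K-1)b_2\Big].
\end{equation}
All four terms are nonnegative. Also, $E[(V-c)^+]=\frac T{a+1}$ for $a\ge c$.

We next describe how these quantities evolve while $j$ has not yet arrived. Let $R=N_0\cup\cdots\cup N_K$. For $0\le t\le|R|$, the \emph{state} $X_t$ lists the first $t$ items of $R$ to arrive and the bidders who received them. The state $X$ that $j$ finds on arrival determines $b_i,r_i,U_i$ for $0\le i\le K$, so we view these as functions of a state. Let $E^*$ denote expectation conditioned on $j$ arriving after all of $R$.

\begin{claim}\label{STATES}
If the tie-breaking rule is online, then $E[f(X)]=\frac1{|R|+1}E^*\big[\sum_{t=0}^{|R|}f(X_t)\big]$ for every function $f$.
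\end{claim}
\begin{proof}
Condition on a run up to and including the $t$'th arrival from $R$, in which $j$ has not arrived. As the rule is online, the remaining order is uniform. So $j$ is as likely to precede all the remaining items of $R$ as to follow all of them. Therefore
\[
E\big[f(X_t)\one[\text{exactly $t$ items of $R$ precede $j$}]\big]=E\big[f(X_t)\one[j\text{ follows all of }R]\big]=\frac{E^*[f(X_t)]}{|R|+1}.
\]
Now sum over $t$.
\end{proof}

Each item goes to one bidder, so \emph{at most one of $r_0,\ldots,r_K$ changes between consecutive states}. We distinguish three cases.

\paragraph{The case $a=c=1$.} Take $\lambda=\frac85$ if $K=1$ and $\lambda=\frac15$ if $K=2$. Let $f=\frac{18}5(r-1)+\lambda b_0+\sum_{i=1}^Kb_i$. We check that $\sum_tf(X_t)\ge0$ in every run. This is clear if $r=1$ in all states. Otherwise $|R|=K+1$, the variables $b_0,\ldots,b_K$ turn to $1$ one at a time, and $r=0$ only in the last state. For $K=1$ the $b$ terms then sum to at least $\min\{2\lambda+1,\lambda+2\}=\frac{18}5$. For $K=2$ they sum to at least $3\lambda+2+1=\frac{18}5$. By Claim \ref{STATES} and \eqref{lambda}, $S\ge\frac3{10}-\frac\lambda{12}$. This equals $\frac16$ for $K=1$ and $\frac{17}{60}$ for $K=2$.

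\paragraph{The other cases with $K=2$.} Taking $\lambda=\frac85$ in \eqref{lambda} and using $r+b_i\ge c_i$ gives $S\ge c-\frac56a$. If $a>c$ we use \eqref{slack} instead. We have $r-r_1\ge(V-c)^+$. Since $b_2\ge(c-r)^+$, we also have $b_2+\frac15(r-V)\ge\frac15(c-V)^+$. The expectations of these two bounds add up to $L_2(a,c)$.

\paragraph{The other cases with $K=1$.} By \eqref{slack}, $S\ge\sum_{z\ge1}E[f_z(X)]$, where
\[
f_z=\one[r_1<z\le r]+\one[r_0<z\le r]+\tfrac15\one[V<z\le r].
\]
Let $h=\min\{a,c\}$. The levels $z>h$ contribute at least $E[(V-c)^+]=\frac T{a+1}$ if $a\ge c$, and at least $E[(U_1-a)^+]\ge\frac1{c+1}$ if $a<c$.

Now let $z\le h$, and consider one run. Let $n_z$ be the number of states with $V<z$. Since $V$ falls from $a$ to $0$ in unit steps, $n_z\ge z$. If $r\ge z$ in all states, then $\sum_tf_z(X_t)\ge n_z/5$. Otherwise, exactly one of $r_0,r_1$ is below $z$ in the last state with $r\ge z$, and that state has $f_z\ge1$. In both cases $\sum_tf_z(X_t)\ge\min\{1,n_z/5\}$. As $|R|\le a+c$, Claim \ref{STATES} shows that the levels $z\le h$ contribute at least $\frac{s(h)}{a+c+1}$.

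This gives $S\ge L_1(a,c)$ unless $a=c=2$. There $n_z\le5$ always, so $E[f_z(X)]\ge\frac15\Pr[V<z]=\frac z{15}$ for $z=1,2$. Hence $S\ge\frac15>\frac16$.

\subsubsection*{Proof of Claim \ref{COMPARE}}

We work in the binomial model. If $c=0$ then $P_1=L_1=a/2$, so let $c\ge1$. Put
\[
\Omega_K(a,c)=E[(V-\ell U)^+],\qquad\Gamma_c=\ell E[D_c^+]-\frac c5,
\]
where $D_c$ is the difference of two $\mathrm{Bin}(c,x)$ variables that are independent given $x$. Then $P_1=\Omega_1$ and $P_2=\Omega_2+\Gamma_c$. The function $\Omega_K(a,c)$ is nondecreasing in $a$, and nonincreasing in $c$ and $K$. We first estimate $\Gamma_c$ and $\Omega_K$, and then compare with $L_K$.

\paragraph{Estimating $\Gamma_c$.} Given $x$, the variable $D_c$ is a sum of $c$ independent steps, each equal to $1$ and to $-1$ with probability $x(1-x)$, and to $0$ otherwise. Hence $E[D_{c+1}^+]-E[D_c^+]=E\big[x(1-x)\one[D_c=0]\big]$. The characteristic function of a step takes values in $[0,1]$, so by Fourier inversion these increments are nonincreasing in $c$. For $c=0,1,2$ they are $\frac16,\frac1{10},\frac8{105}$, and the last is less than $\frac1{12}$. Therefore
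\begin{equation}\label{gamma}
\Gamma_1=\tfrac15,\qquad\Gamma_2=\tfrac6{25},\qquad\Gamma_c\le\Gamma_3<0.223\quad\text{for }c\ge3.
\end{equation}

\paragraph{Estimating $\Omega_K$.} The following values come from $\int_0^1x^p(1-x)^qdx=\frac{p!\,q!}{(p+q+1)!}$. The summands correspond to $U=0,1,2$.
\begin{equation}\label{table}
\begin{aligned}
&\Omega_1(1,1)=\Omega_1(2,2)=\tfrac16,\quad\Omega_1(2,1)=\tfrac13,&\qquad&\Omega_2(1,1)=\tfrac1{12},\\
&\Omega_1(3,2)=\tfrac14+\tfrac1{25},&&\Omega_2(2,1)=\tfrac16,\\
&\Omega_1(3,3)=\tfrac3{20}+\tfrac3{175}<0.168,&&\Omega_2(2,2)=\tfrac1{15},\\
&\Omega_1(4,4)=\tfrac2{15}+\tfrac{44}{1575}<0.168,&&\Omega_2(3,2)=\tfrac1{10}+\tfrac4{175},\\
&\Omega_1(5,5)=\tfrac5{42}+\tfrac{229}{6930}+\tfrac1{660}<0.168,&&\Omega_2(5,3)\le\tfrac5{56}+\tfrac1{20}+\tfrac1{180}<0.15.
\end{aligned}
\end{equation}

For a general bound, let $K=1$ and $a\ge c$, and condition on $U=u$. Then $x$ has the distribution $\mathrm{Beta}(u+1,c+1-u)$. So $V$ has mean $\frac{a(u+1)}{c+2}$, and $V(V-1)$ has mean $\frac{a(a-1)(u+1)(u+2)}{(c+2)(c+3)}$. The nonnegative variable $Q=\frac{(V-u)(V-u-1)}{u+1}$ therefore has mean
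\[
q_u=\frac{2a(a-1)+u\big((d-2)(d-3)-2a\big)}{(c+2)(c+3)}.
\]
For $u=1$ we have $(V-\ell)^+\le\frac35Q$ at every integer $V$. For $u\ge2$ we have $(V-\ell u)^+\le\frac13Q$, because the minimum of $\frac13Q-(V-u)$ over real $V$ is $-\frac{(3u+4)^2}{12(u+1)}\ge-\frac75u$. Since $U$ is uniform,
\begin{align}
\Omega_1(a,c)&\le\frac1{c+1}\Big(\frac a{c+2}+\frac35q_1+\frac13\sum_{u=2}^cq_u\Big)\nonumber\\
&=\frac13+\frac{T(5c^2+25c+24)-(7c^2+11c+6+9cd+3d)}{15(c+1)(c+2)(c+3)}.\label{general}
\end{align}
In the numerator, the first parenthesis is at most $5(c+2)(c+3)$. It is also at most the second parenthesis if $d\ge2$ and $c\ge2$, or if $d=1$ and $c\ge5$. In these cases
\begin{equation}\label{simple}
\Omega_1(a,c)\le\frac13+\frac{T-1}{3(c+1)}.
\end{equation}

\paragraph{Disposing of large $a$.} Let $a>c$ and $H(a)=\sum_{v=0}^aE[(\ell U-v)^+\mid V=v]$. Since $V$ is uniform,
\[
(a+1)P_K(a,c)-T=H(a)-\frac{Kc}5(a+1)-\frac{c(c+1)}2.
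\]
Given $V=v$, the distribution of $x$ is $\mathrm{Beta}(v+1,a+1-v)$, which decreases stochastically as $a$ grows. Thus $H(a+1)\le H(a)+(\ell c-a-1)^+$. On the other hand, $(a+1)L_K(a,c)-T$ is nondecreasing in $a$. So the claim for $a$ implies the claim for $a+1$ whenever $a+1\ge(\ell-\frac K5)c$. It remains to treat $a\le c+1$, together with $a<\frac{11}5c$ for $K=1$ and $a<2c$ for $K=2$.

\paragraph{The comparison for $K=1$.}
\begin{itemize}
\item Let $a=c$. For $c\le2$ we have equality by \eqref{table}. For $c=3,4,5$ we have $\Omega_1<0.168<\frac6{35}\le L_1$. For $c=6$, \eqref{general} gives $\Omega_1<0.3<\frac4{13}=L_1$. For $c\ge7$ it gives $\Omega_1\le\frac13\le\frac{c-2}{2c+1}=L_1$.

\item Let $a<c$. Only values $U=u\le a$ contribute to $\Omega_1$, and given $U=u$ the variable $x$ decreases stochastically as $c$ grows. Hence $\Omega_1(a,c)\le\frac{a+1}{c+1}\Omega_1(a,a)$. For $a\le2$ this is less than $\frac1{c+1}$. For $a\ge3$ the previous case bounds it by $\frac{(a+1)s(a)}{(c+1)(2a+1)}\le\frac{s(a)}{a+c+1}$.

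\item Let $a>c$ and $c\le2$. The pairs $(a,c)$ to check are $(2,1)$, $(3,2)$ and $(4,2)$. By \eqref{table} and \eqref{simple}, $\Omega_1$ is at most $\frac13$, $0.29$ and $\frac59$, while $L_1$ is at least $\frac13$, $0.35$ and $\frac35$.

\item Let $c\ge3$ and $d=1$. By \eqref{general}, $\Omega_1\le0.34$. We have $L_1=0.35$ for $c=3$, and $L_1=\frac12-\frac{c+4}{2(c+1)(c+2)}>0.36$ for $c\ge4$.

\item Let $c\ge3$ and $2\le d<\frac65c$. We use \eqref{simple} and $s(c)\ge c-2$. After multiplying by $3(c+1)$, it suffices to have
\[
T\cdot\frac{2c+2-d}{c+d+1}+1\ge\frac{(c+1)(d+7-c)}{2c+d+1}.
\]
The left side is at least $d+1$, because $d\le2c-1$. The right side is at most $\frac{d+4}2\le d+1$.
\end{itemize}

\paragraph{The comparison for $K=2$.} We use \eqref{gamma} and \eqref{table} throughout.
\begin{itemize}
\item Let $a\le c$. By \eqref{general}, $P_2\le\Omega_1(c,c)+\frac6{25}<\frac23$, which suffices if $a<c$ or $c\ge4$. In the remaining cases, $P_2(1,1)=\frac1{12}+\frac15=\frac{17}{60}$, $P_2(2,2)=\frac1{15}+\frac6{25}<\frac13$, and $P_2(3,3)<0.168+0.223<\frac12$.

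\item Let $c<a\le5$. The pairs to check are $(2,1)$, $(3,2)$, $(4,3)$, $(5,3)$ and $(5,4)$. Each has $P_2<0.38$ and $L_2\ge0.4$. For the last three we use $\Omega_2(a,c)\le\Omega_2(5,3)$.

\item Let $c<a<2c$ and $a\ge6$. Then $c\ge4$ and \eqref{simple} applies, so $P_2\le\frac9{16}+\frac{T-1}{3(c+1)}$. For $(a,c)=(6,4)$ this is less than $\frac57=L_2$. For the other pairs we multiply by $a+1=c+d+1<2(c+1)$, and see that it suffices to have
\[
\frac{T+2}3-\frac{9d}{16}\ge(c+1)\Big(\frac9{16}-\frac c{10}\Big).
\]
The left side is at least $\frac7{16}$, and for $c\ge5$ the right side is at most $\frac38$. The only pair left is $(7,4)$, where the two sides are $\frac{47}{48}$ and $\frac{13}{16}$.
\end{itemize}
This proves Claim \ref{COMPARE} and completes the proof of Theorem \ref{MAIN}.

\paragraph{Remark: rules that look ahead.} The assumption that the rule is online enters only through Claim \ref{STATES}. Without that claim, the proof of Claim \ref{INCOME} for $K=1$ loses at most $\frac16$ when $a=c\in\{1,2\}$, and at most $\frac{s(h)}{a+c+1}\le\frac a{10}$ otherwise. For $K=2$ only the case $a=c=1$ is affected, and there the bound $S\ge c-\frac56a=\frac16$ remains. So the loss is always at most $\frac a6$, and \eqref{item} holds with $\frac{32}{15}$ in place of $\frac{23}{10}$. By Claim \ref{COUNT}, $E[\ROG]\ge\frac{16}{27}\OPT$ even if ties are broken with knowledge of the whole order.

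\begin{thebibliography}{9}

\bibitem{BTW26} X.~Bei, Z.~G.~Tang, and W.~Wu. Beating one half for online bipartite matching with reusable resources. arXiv:2610.01993, 2026. Appendix C.

\bibitem{BFFG19} N.~Buchbinder, M.~Feldman, Y.~Filmus, and M.~Garg. Online submodular maximization: Beating 1/2 made simple. In \emph{IPCO}, 2019. arXiv:1807.05529.

\bibitem{DJK13} N.~R.~Devanur, K.~Jain, and R.~D.~Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. In \emph{SODA}, 2013.

\bibitem{DM15} S.~Dobzinski and A.~Mor. On the greedy algorithm for combinatorial auctions with a random order. arXiv:1502.02178, 2015.

\bibitem{H60} T.~E.~Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56:13--20, 1960.

\bibitem{KMZ18} N.~Korula, V.~Mirrokni, and M.~Zadimoghaddam. Online submodular welfare maximization: Greedy beats 1/2 in random order. \emph{SIAM J. Comput.}, 47(3):1056--1086, 2018.

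\bibitem{LLN01} B.~Lehmann, D.~Lehmann, and N.~Nisan. Combinatorial auctions with decreasing marginal utilities. In \emph{ACM EC}, 2001.

\bibitem{MSV08} V.~Mirrokni, M.~Schapira, and J.~Vondr\'ak. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In \emph{ACM EC}, 2008.

\bibitem{V08} J.~Vondr\'ak. Optimal approximation for the submodular welfare problem in the value oracle model. In \emph{STOC}, 2008.

\end{thebibliography}

\end{document}
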